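\documentclass{article}

\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\AAA}{{\mathcal A}}
\newcommand{\DA}{\partial\mathcal{A}}
\newcommand{\DAM}{[\partial\mathcal{A}]_{-}}
\newcommand{\ee}{\varepsilon}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Int}{\mathsf{int}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\bx}{\bar{x}}
\newcommand{\bu}{\bar{u}}
\newcommand{\bt}{\bar{t}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{\textbf{Barriers under mixed constraints: a short proof of the minimum principle along regular arcs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the minimum principle of Esterhuizen and L\'evine \cite{EL} for the \emph{barrier} of a smooth control system whose mixed constraints are convex in the control. As printed, their theorem holds vacuously: its global regularity assumption forces the barrier to be empty. We therefore require regularity only along the arc and before its endpoint, as in their examples. For measurable controls we then obtain the adjoint equation, the multipliers and the vanishing of the minimised Hamiltonian. The other two assertions of the theorem are false in this generality. We prove the dualised minimum condition under a joint convexity assumption, which control-affine systems satisfy. We prove the endpoint condition when a feasible smooth feedback continues the arc into the interior of the admissible set and the generalised gradient meets a nondegeneracy and a tangency condition. Counterexamples show that none of these provisos can be omitted.
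\end{abstract}

\paragraph{Keywords} barrier, admissible set, mixed constraints, minimum principle.

\section{Introduction}

This paper revisits the main result, Theorem~5.1, of Esterhuizen and L\'evine \cite{EL}, which carries the work of De~Don\'a and L\'evine \cite{DL} over to constraints coupling the state and the input (see also \cite{Thesis}, and \cite{EL2} for an application). The \emph{admissible set} $\AAA$ collects the states from which the constraints can be respected forever. The \emph{barrier} is the part of its boundary where some input satisfies the mixed constraints strictly. The theorem attaches to a trajectory on the barrier an adjoint and multipliers for which the Hamiltonian is minimal and zero, the final value of the adjoint being a generalised gradient of the constraint.

The proof in \cite{EL}, the only one known to us, goes through compactness of trajectories, closedness of $\AAA$, a min--max description of $\DA$, semi-permeability and the boundary of the reachable set. It then applies a maximum principle for mixed constraints, whose proof is sketched. Quoting a general maximum principle such as \cite{CdP,Dm} would only move the work elsewhere. We use none of these steps. Our proof rests on the fact that a feasible trajectory which starts outside $\AAA$ never reaches $\AAA$.

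Our results are the following.
\begin{itemize}
\item The regularity assumption (A4) of \cite{EL} is imposed at every point. Its authors observe that it fails at the endpoints in their examples and may be too strict. In fact it leaves no barrier at all (Proposition~\ref{pr:empty}). This proves the printed theorem, but not what it is meant to say. So we assume regularity only along the arc, endpoint excluded.
\item For such arcs we prove the adjoint equation, complementary slackness and the minimum condition with value zero (Theorem~\ref{thm:main}(i)). The control may be merely measurable and the arc need not lie in $\cl(\Int(\AAA))$. Both cases were left open in \cite[Section~7 and Remark~5.3]{EL}. Convexity of the velocity sets is not needed for this part.
\item For such arcs the dualised minimum condition and the final condition of \cite{EL} can fail, so we do not prove them unconditionally. We prove the first under a joint convexity assumption (A3$'$) and the second under endpoint conditions (E1)--(E4) (Theorem~\ref{thm:main}(ii) and (iii)). These hold at the barrier endpoints of both examples of \cite{EL}, and none can be omitted.
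\end{itemize}

The ingredients are classical. Keeping active constraints satisfied by the implicit function theorem, and separating a cone of perturbations, go back to \cite{PBGM,Hestenes} and appear in \cite[Appendix~B]{EL}. Linearising along a feedback or a selection is the viewpoint of Ka\'skosz and {\L}ojasiewicz \cite{KL} and Artstein \cite{Art}. We \emph{insert} control values instead of substituting them, which is the change of time of Dubovitskii and Milyutin. Its advantage for measurable controls is pointed out in \cite[Remark~4]{DO1}, and Dmitruk \cite{Dm} applies it to regular mixed constraints. Testing the endpoint with trajectories issued from outside $\AAA$ comes from \cite{DL} and \cite[Proposition~4.3]{EL}, and a continuation past the contact point is also assumed, for pure state constraints, in \cite{Dallas}. What we add is the direct route through these ideas, the corrected statement and the counterexamples.

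Section~\ref{sec:sys} fixes the setting and Section~\ref{sec:adm} examines the regularity assumption. The proof occupies Sections~\ref{sec:bd} and~\ref{sec:main}. Section~\ref{sec:ex} contains the examples and counterexamples, and Section~\ref{sec:concl} concludes.

\section{Control Systems with Mixed Constraints}\label{sec:sys}

We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad u(t)\in U,\qquad g(x(t),u(t))\preceq 0\quad\text{for a.e. } t,
\end{equation}
where $x\in\RR^n$, $g=(g_1,\dots,g_p)$, and the set $U\triangleq\{u\in\RR^m:\gamma(u)\preceq0\}$ is nonempty and compact, with $\gamma_1,\dots,\gamma_r$ convex. The symbols $\preceq$ and $\prec$ are componentwise inequalities, and subscripts $x,u$ denote partial derivatives. A solution of \eqref{eq:sys} on an interval, with $u$ measurable, is a \emph{feasible trajectory}. Put
\begin{gather*}
\tg(x)\triangleq\min_{u\in U}\max_i g_i(x,u),\qquad U(x)\triangleq\{u\in U:g(x,u)\preceq0\},\\
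G\triangleq\{\tg\le0\},\qquad G_-\triangleq\{\tg<0\},\qquad G_0\triangleq\{\tg=0\}.
\end{gather*}
The constraints $g_i,\gamma_j$ that vanish at $(x,u)$ are \emph{active} there. The pair $(x,u)$ is \emph{regular} if their gradients in $u$ are linearly independent. The assumptions of \cite{EL}, with all smoothness requirements gathered in (A1), are:
\begin{description}
\item[(A1)] $f$, $g$ and $\gamma$ are $C^2$ for $x\in\RR^n$ and $u$ in an open set $U_1\supset U$, which we take convex.
\item[(A2)] $|x^Tf(x,u)|\le C(1+\|x\|^2)$ on $\RR^n\times U$, for some constant $C$.
\item[(A3)] Each set $f(x,U)$ is convex.
\item[(A4)] Each pair in $\RR^n\times U$ is regular.
\item[(A5)] Each function $g_i(x,\cdot)$ is convex.
\end{description}
\emph{Only (A1), (A2) and (A5) are assumed throughout.} Since $|\tg(x)-\tg(y)|\le\max_{u,i}|g_i(x,u)-g_i(y,u)|$, the function $\tg$ is locally Lipschitz and $G_-$ is open.

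Besides the implicit function theorem and separation of convex sets in finite dimension, we use three textbook facts.
\begin{description}
\item[(F1)] Let the right-hand side of a differential equation be measurable in $t$, $C^1$ in the state and parameters, and bounded with these derivatives near a solution on a compact interval. Then nearby solutions are $C^1$ functions, for the uniform norm, of the initial state and the parameters, and their derivatives solve the linearised equation (see e.g.\ \cite[\S2.5]{ATF}).
\item[(F2)] At a minimum of a $C^1$ function under $C^1$ inequality constraints with independent active gradients, Karush--Kuhn--Tucker multipliers exist and are unique.
\item[(F3)] The generalised gradient $\partial\tg(z)$ is nonempty, compact and convex, reduces to $\{D\tg(z)^T\}$ if $\tg$ is $C^1$ near $z$, and satisfies \cite[Chapter~2]{Clarke}
\[
\tg^0(z;e)\triangleq\limsup_{y\to z,\ \ee\searrow0}\frac{\tg(y+\ee e)-\tg(y)}{\ee}=\max_{\xi\in\partial\tg(z)}\xi^Te .
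\]
\end{description}

\section{The Admissible Set and the Regularity Assumption}\label{sec:adm}

\begin{defn}
The \emph{admissible set} $\AAA$ is the set of initial states of feasible trajectories defined on $[0,\infty[$. The \emph{barrier} is $\DAM\triangleq\DA\cap G_-$.
\end{defn}

As in \cite{EL}, interiors and boundaries are relative to $G$. Inside the open set $G_-$ this makes no difference. By concatenation of controls,
\begin{equation}\label{eq:M}
\text{a feasible trajectory that starts outside $\AAA$ never meets $\AAA$.}
\end{equation}

\begin{pr}\label{pr:empty}
If (A4) holds, then $G_0=\emptyset$ and $\AAA$ is $\emptyset$ or $\RR^n$. In particular $\DAM=\emptyset$.
\end{pr}

\begin{proof}
Let $z\in G$ and $u\in U(z)$. By regularity, some direction $d$ gives all active constraints a negative derivative. For small $\ee>0$ we get $u+\ee d\in U$ and $g(z,u+\ee d)\prec0$, so $z\in G_-$. Thus $G=G_-$ is closed and open in $\RR^n$, hence empty or equal to $\RR^n$. In the second case the open sets $\{x:g(x,v)\prec0\}$, $v\in U$, cover $\RR^n$. If $(\chi_v)$ is a subordinate smooth partition of unity, the feedback $\sum_v\chi_v(x)v$ lies in $U(x)$ by (A5). Its trajectories are global by (A2), so $\AAA=\RR^n$.
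\end{proof}

Theorem~5.1 of \cite{EL} concerns curves on $\DAM$ under (A1)--(A5), so it is true for want of such curves. We make no further use of this, and replace (A4) by the following notion.

\begin{defn}\label{def:arc}
A \emph{barrier arc} is a feasible trajectory $(\bx,\bu)$ on $[0,\bt[$, $0<\bt\le\infty$, with $\bx(t)\in\DAM$ for all $t<\bt$. It is \emph{regular} if, after changing $\bu$ on a null set, each compact set
\[
Z_T\triangleq\cl\{(\bx(t),\bu(t)):0\le t\le T\},\qquad T<\bt,
\]
consists of regular pairs $(x,u)$ with $u\in U(x)$.
\end{defn}

A function on $[0,\bt[$ is called piecewise continuous if it is so on each compact subinterval. We take such a control right-continuous. The arc is then regular exactly when the pairs $(\bx(t),\bu(t_\pm))$, $t<\bt$, are regular, which is the notion of regular curve in \cite[Section~2]{EL}.

\section{Perturbations along the Barrier}\label{sec:bd}

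In this section $(\bx,\bu)$ is a regular barrier arc and $x_0\triangleq\bx(0)$.

\subsection{Tracking Feedbacks}

\begin{defn}
A \emph{tracking feedback} for a feasible trajectory $(\bx,\bu)$ on an interval $I$ is a map $k(t,x)$ with the following properties. Over each compact subinterval of $I$ there is a tube $\|x-\bx(t)\|<\rho$ on which $k$ is measurable in $t$, is $C^1$ in $x$ with $k_x$ bounded, takes values in a compact subset of $U_1$, and satisfies
\[
k(t,\bx(t))=\bu(t),\qquad k(t,x)\in U(x)\ \text{ whenever } x\in G .
\]
\end{defn}

No continuity in $t$ is required, so tracking feedbacks on adjacent intervals can be concatenated.

\begin{lem}\label{lem:fb}
A regular barrier arc has a tracking feedback on $[0,\bt[$.
\end{lem}

\begin{proof}
Let $(x_*,u_*)\in Z_T$, let $\Gamma(x,u)$ be the vector of the constraints active there, and let $R$ be a right inverse of $\Gamma_u(x_*,u_*)$. The implicit function theorem solves
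\[
\Gamma(x,u+R\eta)=\Gamma(y,u)
\]
for a $C^1$ function $\eta(x,y,u)$ near $(x_*,x_*,u_*)$, and $\eta(y,y,u)=0$ by uniqueness. Put $\kappa(x,y,u)\triangleq u+R\eta$, or $\kappa\triangleq u$ if no constraint is active. For $(y,u)$ in a small ball around $(x_*,u_*)$ and $\|x-y\|$ small, the other constraints remain negative at $(x,\kappa)$. Hence $u\in U(y)$ implies $\kappa\in U(x)$.

Cover $Z_T$ by finitely many such balls and set $k(t,x)\triangleq\kappa(x,\bx(t),\bu(t))$, using the first ball that contains $(\bx(t),\bu(t))$. This is a tracking feedback on $[0,T]$. Concatenate along a sequence $T\nearrow\bt$.
\end{proof}

\subsection{The Perturbation Cone}

Let $k$ be a tracking feedback on an interval $I$, which is either $[0,\bt[$ or the domain of a feasible extension of the arc. Put $F(t,x)\triangleq f(x,k(t,x))$, and let $\Phi$ solve $\dot\Phi=F_x(t,\bx(t))\Phi$ with $\Phi(0)$ the identity. For $0\le\tau<\bt$ we call \emph{elementary} the vectors
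\begin{align}
&\Phi(\tau)^{-1}f(\bx(\tau),v),\quad v\in U,\ g(\bx(\tau),v)\prec0 &&\text{(insertion),}\label{eq:ins}\\
&-\int_0^\tau\Phi(t)^{-1}f(\bx(t),\bu(t))\,dt &&\text{(slowdown).}\label{eq:slow}
\end{align}
Let $K$ be the cone of their finite nonnegative combinations, and let
\[
K^*\triangleq\{\ell\in\RR^n:\ell^Tw\ge0\text{ for all }w\in K\}.
\]

\begin{lem}\label{lem:var}
Let $w_1,\dots,w_N$ be elementary vectors with times $\tau_j<\tau\le T$, where $T\in I$. For $(y,s)$ near $(x_0,0)$ in $\RR^n\times\RR^N$ there are curves $X(\cdot\,;y,s)$ on $[0,T]$, converging uniformly to $\bx$ as $(y,s)\to(x_0,0)$, such that:
\begin{itemize}
\item[(a)] $X(T;y,s)$ is $C^1$ in $(y,s)$ and, uniformly for $t\in[\tau,T]$,
\[
X(t;y,s)=\bx(t)+\Phi(t)\Big(y-x_0+\sum_js_jw_j\Big)+o(\|y-x_0\|+\|s\|);
\]
\item[(b)] if $s\succeq0$, $y\notin\AAA$ and the curve stays in $G$, then $X(T;y,s)\notin\AAA$.
\end{itemize}
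\end{lem}

\begin{proof}
Let $\sigma(t)$ be the sum of the $s_j$ over the slowdowns with $\tau_j>t$. Starting from $y$, solve
\[
\dot X=(1-\sigma(t))F(t,X).
\]
At the time $\tau_j$ of each insertion, with value $v_j$, replace the current state by its image under the flow of $f(\cdot,v_j)$ for time $s_j$. Simultaneous insertions are made in the order of their indices.

This makes sense for $s_j$ of either sign and composes finitely many flows, each $C^1$ by (F1). At $(x_0,0)$ the curve is $\bx$ and its derivative in $y$ is $\Phi(t)$. For an insertion, the derivative $\zeta$ in $s_j$ solves $\dot\zeta=F_x\zeta$ from $\zeta(\tau_j)=f(\bx(\tau_j),v_j)$. For a slowdown, it solves $\dot\zeta=F_x\zeta-\mathbf 1_{t<\tau_j}f(\bx,\bu)$ from $\zeta(0)=0$. In both cases $\zeta(t)=\Phi(t)w_j$ for $t>\tau_j$. This gives the convergence and (a).

For (b), use the new time $\theta$ with $d\theta=(1-\sigma(t))\,dt$ between insertions, and let the $j$th insertion last $s_j\ge0$. The curve becomes a solution of $dx/d\theta=f(x,u)$ from $y$ to $X(T;y,s)$, with control $k(t,X)$ or $v_j$. The first is feasible because $X\in G$, and the second because $g(\cdot,v_j)\prec0$ near $\bx(\tau_j)$. Now apply \eqref{eq:M}.
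\end{proof}

\begin{pr}\label{pr:sep}
The cone $K^*$ contains a nonzero vector.
\end{pr}

\begin{proof}
Otherwise the convex cone $K$ is $\RR^n$, and finitely many elementary vectors $w_1,\dots,w_N$ already generate it. Writing $-\sum w_j$ as a nonnegative combination of them gives $c\succ0$ with $\sum c_jw_j=0$. Choose $\tau=T<\bt$ later than all the $\tau_j$, and a right inverse $B$ of the map $s\mapsto\Phi(T)\sum s_jw_j$. Consider the equation
\[
X(T;y,\ee c+B\eta)=a .
\]
At $(\eta,\ee,y)=(0,0,x_0)$ the left-hand side equals $\bx(T)$, its derivative in $\eta$ is the identity, and its derivative in $\ee$ is zero. So there is a local $C^1$ solution $\eta(\ee,y,a)$, with $\eta(\ee,x_0,\bx(T))=o(\ee)$.

Fix a small $\ee>0$. For all $(y,a)$ close enough to $(x_0,\bx(T))$ we then have $\ee c+B\eta\succ0$, and the curve stays in the open set $G_-$. Since $x_0$ and $\bx(T)$ lie on $\DA$, we may take $y\notin\AAA$ and $a\in\AAA$. This contradicts Lemma~\ref{lem:var}(b).
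\end{proof}

\subsection{Ultimate Tangentiality}\label{sec:end}

Suppose now that $\bt<\infty$, that the arc extends to a feasible trajectory on $[0,\bt+\delta]$ for some $0<\delta<\bt$, and that $z\triangleq\bx(\bt)\in G_0$. Consider the following conditions.
\begin{description}
\item[(E1)] The trajectory has a tracking feedback on $[\bt-\delta,\bt+\delta]$.
\item[(E2)] $\bx(T)\in\Int(\AAA)$ for some times $T>\bt$ arbitrarily close to $\bt$.
\item[(E3)] $0\notin\partial\tg(z)$.
\item[(E4)] The left limit $\bu(\bt_-)$ exists and $\tg^0(z;f(z,\bu(\bt_-)))\le0$.
\end{description}
By the proof of Lemma~\ref{lem:fb}, (E1) is a weakening of (A4), and unlike (A4) it can hold on $G_0$. For pure state constraints it always holds, with $k(t,x)=\bu(t)$. Condition (E2) says that the trajectory really leaves $\DA$ at $z$. If $\tg$ is $C^1$ near $z$, then (E3) reads $D\tg(z)\ne0$ and (E4) will not be needed.

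Under (E1), we form $\Phi$ and $K$ with the feedback of Lemma~\ref{lem:fb} on $[0,\bt-\delta[$, followed by that of (E1).

\begin{pr}\label{pr:end}
Under (E1) and (E2) there is $\xi\in\partial\tg(z)$ with $\Phi(\bt)^T\xi\in K^*$.
\end{pr}

\begin{proof}
Let $w=\sum c_jw_j\in K$, with $w_j$ elementary and $c\succeq0$. Take $\max_j\tau_j<\tau<\bt<T$ with $\bx(T)\in\Int(\AAA)$. Choose $y_\ee\notin\AAA$ with $\|y_\ee-x_0\|\le\ee^2$, and put $x_\ee\triangleq X(\cdot\,;y_\ee,\ee c)$.

For small $\ee>0$ this curve lies in $G_-$ on $[0,\tau]$. If it stayed in $G$ until $T$, then $x_\ee(T)$, being close to $\bx(T)$, would belong to $\AAA$, contrary to Lemma~\ref{lem:var}(b). So $\tg(x_\ee(t_\ee))>0\ge\tg(\bx(t_\ee))$ for some $t_\ee\in[\tau,T]$. With $L$ a Lipschitz constant of $\tg$ near the trajectory, Lemma~\ref{lem:var}(a) gives, as $\ee\to0$,
\[
\frac{\tg\big(\bx(t_\ee)+\ee\Phi(\bt)w\big)-\tg(\bx(t_\ee))}{\ee}\ \ge\ -L\,\|(\Phi(t_\ee)-\Phi(\bt))w\|-o(1).
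\]
Let $\tau$ and $T$ tend to $\bt$, taking $\ee$ small enough at each step. We obtain $\tg^0(z;\Phi(\bt)w)\ge0$. By (F3) and continuity, the compact convex set $D\triangleq\Phi(\bt)^T\partial\tg(z)$ therefore satisfies
\[
\max_{d\in D}d^Tw\ge0\qquad\text{for all }w\in\cl(K).
\]
If $D$ missed the closed convex cone $K^*$, strict separation would give $w\in K^{**}=\cl(K)$ with $\max_{d\in D}d^Tw<0$. Hence $D$ meets $K^*$.
\end{proof}

\section{The Barrier Equation}\label{sec:main}

We can now state the theorem. Relations \eqref{eq:adj}--\eqref{eq:final} are the conclusions of \cite[Theorem~5.1]{EL}. One of them needs the following joint form of (A3) and (A5), which holds whenever $f$ is affine in $u$.
\begin{description}
\item[(A3$'$)] For each $x$, the set $\{(f(x,u),b):u\in U,\ b\succeq g(x,u)\}$ is convex.
\end{description}

\begin{thm}\label{thm:main}
Assume (A1), (A2) and (A5), and let $(\bx,\bu)$ be a regular barrier arc on $[0,\bt[$.

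\noindent(i) There are a nowhere vanishing, locally absolutely continuous adjoint $\lambda$ and measurable, locally bounded multipliers $\mu\succeq0$ on $[0,\bt[$ such that, almost everywhere,
\begin{gather}
\dot\lambda=-f_x(\bx,\bu)^T\lambda-g_x(\bx,\bu)^T\mu,\label{eq:adj}\\
\mu_i\,g_i(\bx,\bu)=0,\qquad i=1,\dots,p,\label{eq:slack}\\
\min_{u\in U(\bx)}\lambda^Tf(\bx,u)=\lambda^Tf(\bx,\bu)=0.\label{eq:min}
\end{gather}
If $\bu$ is piecewise continuous on $[0,\bt[$, so is $\mu$.

\noindent(ii) Under (A3$'$) they also satisfy, almost everywhere,
\begin{equation}\label{eq:dual}
\min_{u\in U}\big[\lambda^Tf(\bx,u)+\mu^Tg(\bx,u)\big]=0 .
\end{equation}

\noindent(iii) If the arc reaches $z\in G_0$ at $\bt<\infty$ and has an extension satisfying (E1)--(E3), then the pair in (i) and (ii) can be chosen with $\lambda$ absolutely continuous on $[0,\bt]$ and $\lambda(\bt)\in\partial\tg(z)$. In particular $\lambda(\bt)=D\tg(z)^T$ if $\tg$ is $C^1$ near $z$. If (E4) holds too, then
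\begin{equation}\label{eq:final}
\lambda(\bt)\in\arg\max_{\xi\in\partial\tg(z)}\xi^Tf(z,\bu(\bt_-)).
\end{equation}
\end{thm}

\begin{proof}
(i) Take any nonzero $\ell\in K^*$, which exists by Proposition~\ref{pr:sep}, and put $\lambda(t)\triangleq(\Phi(t)^{-1})^T\ell$. Then $\lambda$ never vanishes and, along the arc,
\begin{equation}\label{eq:closed}
\dot\lambda^T=-\lambda^T(f_x+f_uk_x).
\end{equation}
By \eqref{eq:ins}, $\lambda(t)^Tf(\bx(t),v)\ge0$ for every $t<\bt$ and every $v\in U$ with $g(\bx(t),v)\prec0$. Such $v$ exist because $\bx(t)\in G_-$, so by (A5) they are dense in $U(\bx(t))$. The inequality thus holds on all of $U(\bx(t))$, and in particular $\lambda^Tf(\bx,\bu)\ge0$. By \eqref{eq:slow}, the integral of this last function over each $[0,\tau]$ is at most $0$. This proves \eqref{eq:min}.

At a time where \eqref{eq:min} holds, (F2) gives unique $\mu\succeq0$ and $\nu\succeq0$, zero on the inactive constraints, with
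\begin{equation}\label{eq:kkt}
\lambda^Tf_u+\mu^Tg_u+\nu^T\gamma_u=0 .
\end{equation}
This yields \eqref{eq:slack}. If $g_i$ is active, the function $x\mapsto g_i(x,k(t,x))$ has a local maximum at $\bx(t)\in G_-$, so $(g_i)_x+(g_i)_uk_x=0$. Likewise $(\gamma_j)_uk_x=0$ if $\gamma_j$ is active. Multiplying \eqref{eq:kkt} by $k_x$ gives $\lambda^Tf_uk_x=\mu^Tg_x$, which turns \eqref{eq:closed} into \eqref{eq:adj}.

Near a pair of $Z_T$ with active constraints $\Gamma$, no other constraint is active. There, by \eqref{eq:kkt}, the multipliers of $\Gamma$ equal
\begin{equation}\label{eq:mu}
-(\Gamma_u\Gamma_u^T)^{-1}\Gamma_uf_u^T\lambda
\end{equation}
and the others vanish. This expression is continuous in $(x,u,\lambda)$ and $Z_T$ is compact, so $\mu$ is measurable and locally bounded. If $\bu$ is piecewise continuous, then \eqref{eq:min} holds at every $t$ by right-continuity. Formula \eqref{eq:mu} near the pairs $(\bx(t),\bu(t_\pm))$ then shows that $\mu$ has one-sided limits and is continuous wherever $\bu$ is.

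(ii) Fix a time where \eqref{eq:min} holds. The set $\{(\lambda^Tf(\bx,u),b):u\in U,\ b\succeq g(\bx,u)\}$ is convex and misses the open negative orthant. Separation gives a nonzero $(\alpha,\mu')\succeq0$ with $\alpha\lambda^Tf(\bx,u)+\mu'^Tg(\bx,u)\ge0$ on $U$. Since $\bx\in G_-$ we have $\alpha>0$, say $\alpha=1$. Taking $u=\bu$ shows that $\mu'^Tg(\bx,\bu)=0$, so $\bu$ minimises this expression over $U$, with value $0$. By (F2) for $U$, the vector $\mu'$ satisfies \eqref{eq:kkt} with some multiplier $\nu'$. Uniqueness gives $\mu'=\mu$.

(iii) In (i) take $\ell=\Phi(\bt)^T\xi$, with $\xi$ from Proposition~\ref{pr:end}. This vector is nonzero by (E3), and $\lambda(\bt)=\xi$. Under (E4), letting $t\nearrow\bt$ in \eqref{eq:min} gives
\[
\xi^Tf(z,\bu(\bt_-))=0\ge\tg^0(z;f(z,\bu(\bt_-))),
\]
which is \eqref{eq:final} by (F3).
\end{proof}

\begin{rem}
Condition (E4) is necessary, since \eqref{eq:min} and \eqref{eq:final} together imply it. It is automatic if the extended control is continuous at $\bt$ and $\tg$ is Clarke regular at $z$, that is, $\tg^0(z;\cdot)$ is the ordinary one-sided derivative. Indeed, in that case $\tg^0(z;f(z,\bu(\bt)))=\lim_{h\searrow0}\tg(\bx(\bt+h))/h\le0$.
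\end{rem}

\begin{rem}\label{rem:mu}
In (iii), suppose that $\bu(\bt_-)$ exists and that the constraints active at times $t<\bt$ arbitrarily close to $\bt$ have independent $u$-gradients at $(z,\bu(\bt_-))$. Then \eqref{eq:mu} shows that $\mu$ also has a limit at $\bt$. In general it need not, by Example (d) below.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{The Constrained Springs}

Both examples of \cite[Section~6]{EL} have $\dot x_1=x_2$, $\dot x_2=-2x_1-2x_2+u$ and $|u|\le1$, so (A3$'$) holds. The constraint is $g=x_2-u$ in the first and $g=x_2(x_2-u)$ in the second. The arcs found there end at $z=(-\frac12,1)$, and also at $z=(\frac12,-1)$ in the second example. Just before $z$ they have $\bu=x_2$ and only $g$ is active, with $g_u$ bounded away from $0$. These final portions are thus regular, and Remark~\ref{rem:mu} applies.

Continue them with the feedback $k=x_2$, which satisfies (E1). Along its trajectories, $W\triangleq(2x_1+x_2)^2+2x_2^2$ obeys $\dot W=-2(2x_1+x_2)^2$. The ellipse $\{W\le2\}$ is therefore invariant. It lies in the strip $|x_2|\le1$, where $k$ is feasible, so it lies in $\AAA$. We have $W(z)=2$ and $W<2$ immediately afterwards, which gives (E2). Finally, $\tg$ is smooth near $z$, with $D\tg(z)=(0,\pm1)$ and $D\tg(z)f(z,\bu(\bt))=0$. So (E3) and (E4) hold, and Theorem~\ref{thm:main} yields all of \eqref{eq:adj}--\eqref{eq:final}.

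\subsection{Counterexamples}

Each planar system below satisfies (A1)--(A3) and (A5). Each arc is a regular barrier arc in $\cl(\Int(\AAA))$ with continuous control. It has $\bx_1(t)=t-1$ and reaches $G_0$ at $z=0$, at time $\bt=1$. In (a)--(e) the system is
\[
\dot x_1=1,\qquad\dot x_2=-x_1+\phi(u),\qquad U=[-1,1].
\]
In (a)--(d) we have $G=\{x_2\le0\}$, the control $u=0$ is feasible on $G$, and $\phi\ge\phi(0)=0$ on $U(x)$ for $x\in G\setminus\{0\}$. So $x_2+x_1^2/2$ cannot decrease and can be kept constant, whence $\AAA=\{x_2\le-\frac12\min(x_1,0)^2\}$. The arc is $\bx_2=-\bx_1^2/2$, $\bu=0$. Conditions (E1) and (E2) hold with $k=0$, and \eqref{eq:min} gives $\lambda_1=\lambda_2\bx_1$.

\paragraph{(a) Without (A3$'$).} Take $\phi=u^3$ and $g=(x_2,-u)$. Conditions \eqref{eq:slack}--\eqref{eq:dual} require the odd function $\lambda_2u^3-\mu_2u$ to be nonnegative on $[-1,1]$. Hence $\lambda_2=0$, and so $\lambda=0$.

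\paragraph{(b) Without (E3).} Take $\phi=0$ and $g=x_2^3$. Then $\partial\tg(z)=\{0\}$ and $\mu=0$, so \eqref{eq:adj} and \eqref{eq:final} force $\lambda=0$.

\paragraph{(c) Without (E4).} Take $\phi=0$ and $g=(2x_2,\,x_2+ux_1)$. Then $\tg=\max(2x_2,\,x_2-|x_1|)$, and $\partial\tg(z)$ is the triangle with vertices $(0,2)$ and $(\pm1,1)$. Condition \eqref{eq:final} requires $\lambda(\bt)=(1,1)$, whereas \eqref{eq:min} gives $\lambda_1(\bt)=0$.

\paragraph{(d) An unbounded multiplier.} Take $\phi=u$ and $g=(x_2,\,u(x_2-x_1^2))$. Then $\tg=x_2$, and (A3$'$) and (E1)--(E4) hold. Here $\lambda_2$ is a nonzero constant, and \eqref{eq:dual} forces $\mu_2=\lambda_2/(\bx_1^2-\bx_2)$, which is unbounded near $\bt$.

\paragraph{(e) Without (E1).} Take $\phi=u$ and $g=x_2+u^2$, so that $\tg=x_2$. All points of $G$ with $x_1\ge0$ are admissible, using $u=0$. For $-2<x_1<0$ put $V\triangleq x_2+x_1^2/4$, so that $\dot V=u-x_1/2$. If $V\le0$, the control $u=x_1/2$ is feasible until $x_1=0$, and the point is admissible. If $V>0$, feasibility forces $|u|<|x_1|/2$. Then $V$ increases, $x_2$ is positive by the time $x_1=0$, and the point is not admissible.

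So $\bx_2=-\bx_1^2/4$, $\bu=\bx_1/2$ is a barrier arc, regular because $g_u=\bx_1\ne0$. Continued with $u=0$, it satisfies (E2)--(E4). Now \eqref{eq:adj} and \eqref{eq:min} give $\dot\lambda_1=\lambda_2$ and $\lambda_1=\lambda_2\bx_1/2$, hence $\bx_1\dot\lambda_2=\lambda_2$. Thus $\lambda_2$ is a multiple of $\bx_1$, and $\lambda(\bt)=0\ne D\tg(z)^T$.

\paragraph{(f) Without (E2).} Take $\dot x_1=1$, $\dot x_2=x_2+u$, $U=[0,1]$ and $g=(x_2-1,\,u-x_2-x_1^2)$. No point with $x_2>0$ is admissible, since $x_2$ then grows beyond $1$. The line $x_2=0$ is admissible. Near each of its points with $x_1\ne0$, the points below it are steered onto it by a small positive control. So $\bx_2=0$, $\bu=0$ is a barrier arc, along which only the constraint $u\ge0$ is active. Near $z$ we have $\tg=-x_2-x_1^2$, so (E3) and (E4) hold, and (E1) holds with $k=0$. But \eqref{eq:min} gives $\lambda_2\ge0$, whereas \eqref{eq:final} requires $\lambda(\bt)=(0,-1)$.

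\section{Conclusion}\label{sec:concl}

Along a regular barrier arc, the minimum principle follows from \eqref{eq:M}, two uses of the implicit function theorem and one separation. The mixed constraints are absorbed by a feedback, and their multipliers are recovered afterwards, one instant at a time. Under (E1)--(E3), a separation argument with the same cone selects an adjoint whose final value lies in $\partial\tg(z)$.

We have not determined what replaces the final condition when (E1) or (E2) fails. The Dubovitskii--Milyutin theory of nonregular mixed constraints \cite{DO2}, in which the adjoint may jump, seems the natural setting for that question.

\end{document}
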